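\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dbar}{\bar\partial}

\begin{document}
\title{Local minimizers of the Cauchy location objective\\
beyond the diameter criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the local minimizers of the Cauchy location objective in terms of
the diameter $D$ of the observations and the scale $\sigma$. Voisei showed
by monotone extension that there is only one when $D\le2\sigma$. On the
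line, we prove that the largest possible number lies between two constant
multiples of $\exp(\pi D/(4\sigma))$. In every dimension, for
$D\ge2\sigma$, we bound the number of critical points by
$\exp((D/\sigma)^C)$, where $C$ does not depend on the dimension, the
weights, or the sample size. Finally, a construction along a Koch curve
shows that the one-dimensional law fails in the plane: for some $\delta>0$
and all large $D/\sigma$, there can be $\exp((D/\sigma)^{1+\delta})$ local
minimizers.
\end{abstract}

\section{Introduction}

Let $b_1,\dots,b_N\in\R^d$ be observations with positive weights
$w_1,\dots,w_N$, and let $\sigma>0$. The \emph{Cauchy location objective} is
\[
f(x)=\sum_{j=1}^N w_j\log\bigl(\sigma^2+\|x-b_j\|^2\bigr),\qquad x\in\R^d.
\]
After a dilation we may take $\sigma=1$, and we do so throughout. Let
$M_d(D)$ be the supremum of the number of local minimizers of $f$, over all
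$N$, all weights, and all observations with
$\max_{i,j}\|b_i-b_j\|\le D$.

As an application of monotone extension into compact target sets, Voisei
\cite[Section 9]{V} proved that $M_d(D)=1$ for $D\le2$, and that the constant
$2$ cannot be increased. This criterion involves neither $d$, nor $N$, nor
the weights, which suggests the following question:
\begin{center}
\emph{Does the diameter alone still control the number of local minimizers
when $D>2$,\\ and how fast can that number grow?}
\end{center}

The other counts known to us depend on the sample size or on a random model.
On the line, $f$ has at most $2N-1$ critical points \cite[Lemma 3.2]{LPS}.
For large Cauchy samples, the number of nonglobal local minimizers is
asymptotically Poisson with mean $1/\pi$ \cite{Re}. For $\sigma=0$ and equal
weights, Bauer, Catanese, and Di Scala \cite{BCD} proved that the critical
points are isolated and have index at most one. The closest analogue of our
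question concerns Gaussian mixtures on the line with means in an interval of
length $D$, where the largest number of modes has order $D^2$
\cite{DYPS,KK,PW}. We know of no earlier bound for $M_d(D)$ when $D>2$.

We give three answers. Theorem \ref{line} determines the order of growth on
the line:
\[
c\,e^{\pi D/4}\le M_1(D)\le5\,e^{\pi D/4}.
\]
Theorem \ref{all} shows that the diameter suffices in all dimensions at once,
and Theorem \ref{plane} shows that the line is far from the worst case.
Together they give absolute constants $\delta,C>0$ such that
\[
\exp(D^{1+\delta})\le M_d(D)\le\exp(D^{C})
\qquad\text{for all $d\ge2$ and all large $D$.}
\]
We do not determine the best exponent for $d\ge2$.

Several ingredients are borrowed. Jensen's formula was used to count modes in
\cite{DYPS,PW}. The positivity of the Hessian trace on planes, and the use of
a minimal disc to exclude a closed curve of minimizers, come from \cite{BCD};
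we need a quantitative form of that argument. The curves followed in Section
\ref{sall} are the gradient extremals of \cite{HNR}. Section \ref{splane}
uses a smoothed distance in the spirit of \cite{DFM}, H\"ormander's
$\dbar$-method with singular weights \cite{H}, and a change-of-weight argument
of Berndtsson and Charpentier \cite{BC}.

\section{Preliminaries}

The letters $C,c$ denote positive absolute constants that may change from
line to line. Balls $B(x,r)$ are closed. A set is \emph{$\rho$-separated} if
its mutual distances exceed $\rho$. On $\C^d$ we use the bilinear form
$z\cdot w=\sum z_iw_i$ and the Hermitian norm. Put
\[
r_b(x)=1+\|x-b\|^2,\qquad\phi_b=\log r_b,\qquad
f_\mu=\int\phi_b\,d\mu(b).
\]
After normalizing the weights, $f=f_\mu$ for a finitely supported probability
measure $\mu$. Let $K$ be the convex hull of its support. Then
\begin{equation}\label{grad}
\nabla f(x)=2A(x)\bigl(x-T(x)\bigr),\qquad A(x)=\int\frac{d\mu}{r_b(x)},
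\qquad T(x)=\frac1{A(x)}\int\frac{b\,d\mu}{r_b(x)}\in K.
\end{equation}
In particular, all critical points lie in $K$. From
$\nabla^2\phi_b=2r_b^{-1}I-4r_b^{-2}(x-b)(x-b)^T$ we get, for every
orthonormal pair $e_1,e_2$,
\begin{equation}\label{trace}
e_1\cdot\nabla^2f(x)e_1+e_2\cdot\nabla^2f(x)e_2\ge4\int r_b(x)^{-2}\,d\mu>0.
\end{equation}
If $\|\Im z\|\le1/2$, then $|1+(z-b)\cdot(z-b)|\ge\frac34r_b(\Re z)$. Hence
$\nabla f$ is holomorphic and bounded by $C$ in this tube. By Cauchy's
estimates, $\nabla^2f$ is bounded by $C$ and $C$-Lipschitz in operator norm
for $\|\Im z\|\le1/4$.

We use the following classical results.
\begin{itemize}
\item (Jensen) Let $\Omega\subsetneq\C$ be simply connected, with Green
function $\mathcal G_\Omega$. If $g$ is holomorphic, $g(a)\ne0$, and
$|g|^{1/2}\le h$ with $h$ harmonic in $\Omega$, then
\begin{equation}\label{jensen}
\sum_{g(z)=0}\mathcal G_\Omega(z,a)\le\log\frac{h(a)^2}{|g(a)|}.
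\end{equation}
\item If $W$ is holomorphic with positive real part in a half-plane with
hyperbolic distance $\varrho$, then
\begin{equation}\label{pick}
|W|^{1/2}\le\sqrt2\,\Re\sqrt W,\qquad|W(z)|\le e^{\varrho(z,z')}|W(z')|.
\end{equation}
The first inequality is the one behind Kolmogorov's theorem on conjugate
functions. The second follows from the Schwarz--Pick lemma.
\item (Douglas \cite{Do}) For every rectifiable Jordan curve in $\R^d$ there
is a continuous map of the closed unit disc that is harmonic and weakly
conformal inside and maps the circle homeomorphically onto the curve.
\item (H\"ormander \cite[Theorem 2.2.1$'$]{H}) Let $\Omega\subset\C^2$ be
pseudoconvex and let $\Phi-2\|z\|^2$ be plurisubharmonic in $\Omega$. For
every $\dbar$-closed $(0,1)$-form $F\in L^2(e^{-\Phi})$, the equation
$\dbar v=F$ has a solution with
$\int|v|^2e^{-\Phi}\le\int|F|^2e^{-\Phi}$.
\end{itemize}

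\section{Analysis and interpretation of the diameter criterion}

Our starting point is the following result.

\begin{theorem}[Voisei \cite{V}]\label{voisei}
If $\operatorname{diam}K\le2$, there is $\bar x\in K$ such that $(\bar x,0)$
is monotonically related to $\operatorname{Graph}(\nabla f)$, that is,
$\langle u-\bar x,\nabla f(u)\rangle\ge0$ for all $u\in\R^d$. The function
$f$ increases strictly along the rays from $\bar x$. The bound $2$ is sharp.
\end{theorem}

\begin{remark}
Consider the Stampacchia problem of finding $x\in K$ with
$\langle u-x,\nabla f(x)\rangle\ge0$ for all $u\in K$. Taking $u=T(x)$ in
\eqref{grad} shows that its solutions are exactly the critical points of $f$.
Theorem \ref{voisei} gives uniqueness for this problem. The results below
measure the loss of uniqueness once the monotone extension is unavailable.
\end{remark}

\noindent\textbf{Heuristic motivation.}
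On the line, with observations in $[-R,R]$, the poles of $f'$ lie on the two
segments $[-R,R]\pm i$. These bound a channel of width $2$. Outside the
channel, positivity of the weights prevents $f'$ from being small. A zero at
depth $t$ inside the channel contributes only about $e^{-\pi t/2}$ to
Jensen's formula, so there should be room for $e^{\pi R/2}$ zeros at the
centre. In higher dimension, \eqref{trace} allows at most one flat direction,
so the critical points gather along curved valleys. Their number should be
exponential in the length of a valley, and this length can greatly exceed the
diameter.

\section{A general condition for prescribing local minimizers}

Fix distinct points $x_1,\dots,x_n\in\R^d$ and unit vectors $e_1,\dots,e_n$.
A \emph{test functional} is an expression
\begin{equation}\label{ell}
\ell(h)=\sum_{j=1}^n\bigl(\alpha_j\cdot\nabla h(x_j)
+\beta_j\cdot\nabla^2h(x_j)e_j\bigr),
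\end{equation}
where $\alpha_j,\beta_j\in\R^d$ are not all zero. By Hermite interpolation,
$\ell$ does not vanish on all polynomials. Both of our lower bounds are
obtained by excluding the second alternative of the next theorem.

\begin{theorem}\label{alt}
Let $d\in\{1,2\}$ and let $S\subset\R^d$ be nonempty and compact. At least
one of the following holds.

\emph{(a)} There is an objective with at most $2dn+1$ observations, all in
$S$, for which every $x_j$ is a local minimizer with positive definite
Hessian.

\emph{(b)} There is a test functional such that $\ell(\phi_b)\ge0$ for every
$b\in S$.
\end{theorem}

\begin{proof}
Let $\Psi(b)=(\nabla\phi_b(x_j),\nabla^2\phi_b(x_j)e_j)_{j\le n}\in\R^{2dn}$.
If $0$ is not an interior point of $\operatorname{conv}\Psi(S)$, a separating
hyperplane gives (b). Otherwise, for every small $\varepsilon>0$,
Carath\'eodory's theorem gives a probability measure $\mu$ on at most $2dn+1$
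points of $S$ such that
\[
\nabla f_\mu(x_j)=0,\qquad\nabla^2f_\mu(x_j)e_j=\varepsilon e_j
\qquad(1\le j\le n).
\]
For $d=1$ this is (a). For $d=2$, \eqref{trace} bounds the trace of
$\nabla^2f_\mu(x_j)$ below by a positive number independent of $\mu$. The
second eigenvalue is therefore positive when $\varepsilon$ is small.
\end{proof}

\begin{remark}
Nondegenerate local minimizers persist under small changes of the weights. We
may thus take rational weights and then repeat observations. Consequently,
the lower bounds for $M_d(D)$ also hold for unweighted samples.
\end{remark}

\section{The sharp order on the line}

\begin{theorem}\label{line}
There is an absolute constant $c>0$ such that the following holds for every
$R>0$.

\emph{(i)} An objective with observations in $[-R,R]$ has at most
$9e^{\pi R/2}$ critical points and at most $5e^{\pi R/2}$ local minimizers.

\emph{(ii)} If $1\le n\le ce^{\pi R/2}$, then any $n$ distinct points of
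$[-1,1]$ are nondegenerate local minimizers of some objective with at most
$2n+1$ observations in $[-R,R]$.

Consequently, $\frac c2e^{\pi D/4}\le M_1(D)\le5e^{\pi D/4}$ for every $D>0$.
\end{theorem}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{line} (i)]
Put $G(z)=\int(z+i-b)^{-1}d\mu(b)$. In the strip $\Omega=\{|\Im z|<1\}$ we
have $\Re(iG)>0$ and $f'(z)=G(z)+\overline{G(\bar z)}$. By \eqref{pick},
\[
|f'(z)|^{1/2}\le h(z):=\sqrt2\,\Re\sqrt{iG(z)}+\sqrt2\,\Re\sqrt{iG(\bar z)},
\]
and $h$ is harmonic in $\Omega$. Let $a=R+1$. Since $a-b\ge1$ on the support
of $\mu$, we have $|\Im G(a)|\le\Re G(a)=f'(a)/2$. Thus
$h(a)^2\le8|G(a)|\le4\sqrt2\,f'(a)$.

For $0\le x\le R$,
\[
\mathcal G_\Omega(x,a)=\log\coth\frac{\pi(a-x)}4\ge2e^{-\pi(R+1)/2}.
\]
By \eqref{jensen}, the number of zeros of $f'$ in $[0,R]$ is at most
$\frac12\log(4\sqrt2)\,e^{\pi/2}e^{\pi R/2}<4.2\,e^{\pi R/2}$. The same bound
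holds in $[-R,0]$, and there are no other real zeros. Since a local maximizer
lies between any two local minimizers, both assertions follow.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{line} (ii)]
Take $S=[-R,R]$ and $e_j=1$ in Theorem \ref{alt}. It suffices to show that
alternative (b) forces $n>ce^{\pi R/2}$. By decreasing $c$, we may assume
that $R$ exceeds any given absolute constant.

Since $\phi_b(x)=2\Re\log(b+i-x)$, we have $\ell(\phi_b)=\Re Q(b+i)$, where
\[
Q(z)=-2\sum_j\Bigl(\frac{\alpha_j}{z-x_j}+\frac{\beta_j}{(z-x_j)^2}\Bigr)
\not\equiv0.
\]
Thus $\Re Q\ge0$ on $E=[-R,R]\pm i$. If $Q$ were odd, $\Re Q$ would vanish on
$E$, hence on the line $\Im z=1$, and hence above that line, which is
impossible. We may therefore replace $Q$ by $Q(z)+Q(-z)$. Now $Q$ is a
nonzero even real rational function with $Q(\infty)=0$. It has at most $4n$
poles, counted with multiplicity, all in $[-1,1]$, and $u=\Re Q\ge0$ on $E$.

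For $1<s\le R$, put $m(s)=-\min_{|y|\le1}u(s+iy)$. Apply the minimum
principle outside the rectangle $[-s,s]\times[-1,1]$, including the point at
infinity. It shows that $m(s)>0$ and that $u\ge-m(s)$ outside this rectangle.
In particular, $m$ is nonincreasing. Set
\[
\varepsilon=m(R-1),\qquad s=R-1-L,
\]
where $L\ge1$ is an absolute constant to be chosen and $s\ge3$. We estimate
$m(s)$ from both sides.

\emph{Estimate from below.} In the half-strip $\{a>0,\ |y|<1\}$, the harmonic
measure of the end is
\[
\frac2\pi\arctan\frac{\cos(\pi y/2)}{\sinh(\pi a/2)}
\le\frac2{\pi\sinh(\pi a/2)}.
\]
The maximum principle for $-u$ in $[s,R]\times[-1,1]$, evaluated on
$\Re z=R-1$, gives
\[
\varepsilon\le\frac{2m(s)}{\pi\sinh(\pi L/2)}+\frac{2m(R)}{\pi\sinh(\pi/2)}.
\]
The last term is at most $0.28\,\varepsilon$. Hence
\begin{equation}\label{below}
m(s)\ge\varepsilon\sinh(\pi L/2).
\end{equation}

\emph{Estimate from above.} The function $W=Q+\varepsilon$ has positive real
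part in the three half-planes $\Re z>R-1$, $\Im z>1$, and $\Im z<-1$. Since
$m(R)>0$, we have $\Re W<\varepsilon$ at some point $R+iy$ with $|y|\le1$.
Harnack's inequality in the first half-plane gives
$W(R)=\Re W(R)\le C\varepsilon$, and then \eqref{pick} gives
$|W(R\pm2i)|\le C\varepsilon$. Applying \eqref{pick} in the other two
half-planes, we obtain
\begin{equation}\label{outside}
|W(x+iy)|\le\frac{C\varepsilon L^2}{|y|-1}\qquad(|x-s|\le1,\ 1<|y|\le3).
\end{equation}

Let $\mathcal B(z)=\prod_p\tanh(\pi(z-p)/4)$, where $p$ runs over the poles
of $Q$ with multiplicity. The function $W\mathcal B$ is bounded and
holomorphic in the strip $|\Im z|\le1$, and $|\mathcal B|=1$ on its boundary.
By \eqref{pick}, the inequality
\[
|W(z)\mathcal B(z)|^{1/2}\le\sqrt2\,\Re\sqrt{W(\bar z+2i)}
+\sqrt2\,\Re\sqrt{W(\bar z-2i)}
\]
holds on that boundary. Its left side is bounded and subharmonic, and its
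right side is nonnegative and harmonic, so it holds throughout the strip.
Moreover, for $\Re z\ge s-1$,
\[
|\mathcal B(z)|\ge\tanh\bigl(\pi(s-2)/4\bigr)^{4n}\ge\exp(-Cne^{-\pi s/2}).
\]
Together with \eqref{outside}, this yields
\[
\log|W(x+iy)|\le\log(C\varepsilon L^2)+Cne^{-\pi s/2}
+\log\frac1{\bigl||y|-1\bigr|}\qquad(|x-s|\le1,\ |y|\le2).
\]
The last term is integrable and $\log|W|$ is subharmonic in this rectangle.
Averaging over the unit discs centred at $s+iy$, $|y|\le1$, gives
\begin{equation}\label{above}
m(s)\le\varepsilon+\max_{|y|\le1}|W(s+iy)|
\le C_1\varepsilon L^2\exp(C_1ne^{-\pi s/2})
\end{equation}
with an absolute constant $C_1$.

Choose $L$ such that $\sinh(\pi L/2)\ge eC_1L^2$. Then \eqref{below} and
\eqref{above} give $C_1n\ge e^{\pi(R-1-L)/2}$, as required. The bounds for
$M_1(D)$ follow by taking $R=D/2$ and using $M_1(D)\ge1$.
\end{proof}

\begin{corollary}
At scale $\sigma$, the infimum of the ranges of real samples whose Cauchy
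likelihood has at least $n\ge2$ local maxima is
$\frac{4\sigma}\pi\log n+O(\sigma)$, uniformly in $n$.
\end{corollary}

\section{An extension of the diameter criterion to all diameters}\label{sall}

\begin{theorem}\label{all}
There is an absolute constant $C$ such that, for every $d$ and every $D\ge2$,
an objective on $\R^d$ with $\operatorname{diam}K\le D$ has at most
$\exp(D^C)$ critical points.
\end{theorem}

By embedding the line in the plane, we may assume $d\ge2$. Let
$K_1=\{x\mid\dist(x,K)\le1\}$. On $K_1$ we have $r_b\le3D^2$ for all
$b\in K$. We first show that the set where $\nabla f$ is small has a
polynomial packing number, whatever the dimension.

\begin{lemma}\label{pack}
Let $0<\rho\le1$ and $\eta=10^{-5}\rho/D^2$. Every $\rho$-separated subset
$S$ of $\{x\in K_1\mid\|\nabla f(x)\|\le\eta\}$ has at most $(2D/\rho)^C$
points.
\end{lemma}

\begin{proof}
For $x\in S$, let $s(x)$ be the least number of the form $2^k\rho/2$,
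$k\ge0$, such that $\mu(B(x,s(x)))\ge\eta$. At most $C\log(2D/\rho)$ values
occur, all at most $3D$. Fix one value $s$ and put
$S_s=\{x\in S\mid s(x)=s\}$. Taking a maximal disjoint family of balls
$B(x,s)$, we cover $S_s$ by at most $1/\eta$ balls of radius $2s$ centred in
$S_s$. If $s=\rho/2$, each of these contains only one point of $S$.

Suppose that $s>\rho/2$, so that $\mu(B(x,s/2))<\eta$ for $x\in S_s$. We
claim that, for $x_0\in S_s$ and $\rho\le t\le2s$, the set $S_s\cap B(x_0,t)$
is covered by $C$ balls of radius $t/2$ centred in $S_s$. Iterating this
claim until the radius is at most $\rho$ proves the lemma.

Let $x\in S_s\cap B(x_0,t)$. Write $r=r_b(x_0)$, $r'=r_b(x)$, and
\[
E=\R^d\setminus B(x_0,s/2),\quad E_x=E\setminus B(x,s/2),\quad
a=\int_E\frac{d\mu}r,\quad a_x=\int_{E_x}\frac{d\mu}{r'}.
\]
For $b\in E_x$, the distances $\|b-x\|$ and $\|b-x_0\|$ differ by a factor of
at most $5$. Hence $r/25\le r'\le25r$ and $|r-r'|\le6t\sqrt r$. Also
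$a\ge1/(4D^2)$ and $a_x\ge(a-\eta)/25\ge a/50$. Subtract the formulas for
$\frac12\nabla f(x)$ and $\frac12\nabla f(x_0)$. Since the complement of
$E_x$ has mass at most $2\eta$, we obtain
\[
\Bigl\|a_x(x-x_0)-\int_{E_x}(b-x_0)\frac{r-r'}{rr'}\,d\mu\Bigr\|\le3\eta.
\]
Let $d\mu_1=d\mu/(ar)$, a probability measure on $E$, and define
\[
\mathcal Aq=\int_E\frac{b-x_0}{\sqrt r}\,q\,d\mu_1,\qquad
q_x=\mathbf 1_{E_x}\frac a{a_x}\,\frac{\sqrt r\,(r-r')}{r'}.
\]
Then $|q_x|\le7500t$ and $\|x-x_0-\mathcal Aq_x\|\le600D^2\eta\le t/20$.

The operator $\mathcal A:L^2(\mu_1)\to\R^d$ does not depend on $x$ and has
Hilbert--Schmidt norm at most $1$. At most $C$ of its singular values exceed
$1/150000$. Thus all the vectors $x-x_0$ lie within $t/10$ of one subspace of
dimension at most $C$. A $t/2$-separated family of them projects to a
$0.3t$-separated subset of the ball of radius $t$ in that subspace, so it has
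at most $C$ members. This proves the claim.
\end{proof}

From now on, set
\[
\lambda=(3D^2)^{-2},\qquad\rho=c_0\lambda^2,\qquad\eta=10^{-5}\rho/D^2,
\]
where $c_0$ is a small absolute constant. Let
$\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $H=\nabla^2f$. By
\eqref{trace}, $\lambda_1+\lambda_2\ge4\lambda$ on $K_1$. Where $\lambda_1$
is simple, let $e$ be a corresponding unit eigenvector, with Jacobian matrix
$e'$, and put
\[
\psi=\nabla f\cdot e,\qquad F=\nabla f-\psi e,\qquad
P=H+(1-\lambda_1)ee^T-\psi e',\qquad X=P^{-1}e.
\]
Changing the sign of $e$ changes the signs of $\psi$ and $X$ and preserves
$F$ and $P$. We call $p\in K_1$ a \emph{valley point} if
$\lambda_1(p)\le\lambda$, $\|\nabla f(p)\|\le\eta$, and $F(p)=0$. At such a
point $\lambda_2(p)\ge3\lambda$.

\begin{lemma}\label{local}
If $c_0$ is small enough, then for every valley point $p$ the solution of
$\dot x=X(x)$, $x(0)=p$, is holomorphic for $|t|<5\rho$ and has the following
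properties.

\emph{(i)} Along it, $F=0$, $|\psi|\le1$, $\dot f=\psi$, and
$\dot\psi=\lambda_1$.

\emph{(ii)} $\|\dot x-e(p)\|\le1/10$.

\emph{(iii)} Every real zero of $F$ in $B(p,\rho)$ equals $x(t)$ for some
real $t$ with $|t|<2\rho$. The only such zero in $p+e(p)^\perp$ is $p$.
\end{lemma}

\begin{proof}
The spectral gap at $p$ is at least $2\lambda$. The Riesz projection
associated with the circle of radius $\lambda$ about $\lambda_1(p)$ therefore
continues $\lambda_1$ and $e$ holomorphically to the complex ball
$\|z-p\|<c\lambda$, with $e\cdot e=1$, $\|e\|\le2$, and $\|e'\|\le C/\lambda$.
In particular, $e^Te'=0$. In the complex ball $\|z-p\|<10\rho$ we have
$\|\nabla f\|\le C\rho$, and hence
\[
\|P-P_0\|\le Cc_0\lambda,\qquad P_0:=H(p)+(1-\lambda_1(p))e(p)e(p)^T.
\]
Since $P_0e(p)=e(p)$ and $\|P_0^{-1}\|\le1/(3\lambda)$, the field $X$ is
holomorphic in this ball and $\|X-e(p)\|\le Cc_0$. This gives the existence
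statement, (ii), and $|\psi|\le1$.

From $e^TP=e^T$ and $PX=e$ we get $e\cdot X=1$ and
$HX-\psi e'X=\lambda_1e$. Along the solution, therefore,
\[
\dot\psi=\lambda_1+F\cdot e'X,\qquad\dot F=-(F\cdot e'X)\,e.
\]
The second equation is linear in $F$ and $F(p)=0$, so $F$ vanishes along the
solution. This proves (i).

Finally, the Jacobian $F'=H-\lambda_1ee^T-e(\nabla f)^Te'-\psi e'$ differs
from $H(p)-\lambda_1(p)e(p)e(p)^T$ by at most $Cc_0\lambda$ in the ball. If
$x,y$ are real zeros of $F$ there and $x-y\perp e(p)$, then
$3\lambda\|x-y\|\le Cc_0\lambda\|x-y\|$, so $x=y$. By (ii), the coordinate
$(x(t)-p)\cdot e(p)$ takes every value in $[-\rho,\rho]$ for real
$|t|<2\rho$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
Let $N_0\le D^C$, $N_0\ge1$, be the bound from Lemma \ref{pack}. The critical
set is covered by at most $N_0$ balls $B(p,\rho)$ centred at critical points.
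It suffices to bound the number of critical points in one of them. If
$\lambda_1(p)\ge\lambda$, then $f$ is strictly convex in this ball, and the
number is one.

Suppose that $\lambda_1(p)<\lambda$. Follow the real trajectory $x(t)$ of
Lemma \ref{local}, choosing the sign of $e$ continuously, until the first
time $\tau>0$ at which
\begin{equation}\label{stop}
|\psi|=\eta,\qquad\text{or}\qquad\lambda_1=\lambda,\qquad\text{or}\qquad
x(\tau)=p.
\end{equation}
By \eqref{grad}, points of $K_1$ with $\|\nabla f\|\le\eta$ are within $1/2$
of $K$. Thus the trajectory cannot reach $\partial K_1$, and it consists of
valley points up to time $\tau$.

We first bound $\tau$. Suppose that $x(t)=x(s)$, where
$-2\rho<s<t\le\tau$ and $t-s\le\tau$. Then $\dot x(t)=\pm\dot x(s)$. The
minus sign would give $x(t-v)=x(s+v)$ by uniqueness, and so $\dot x=0$ at the
midpoint, which is impossible. The sign is therefore positive, and
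$x(t-s)=p$. By the definition of $\tau$, this forces $t-s=\tau$. It follows
that $x$ is injective on $[0,\tau)$. Combined with Lemma \ref{local} (iii),
it also follows that the points $x(4k\rho)$, $0\le4k\rho\le\tau-4\rho$, are
$\rho$-separated. Hence
\begin{equation}\label{length}
\tau\le4\rho(N_0+1).
\end{equation}

The function $\psi(t):=\psi(x(t))$ is holomorphic and bounded by $1$ in
$\Omega=\{t\in\C\mid\dist(t,[0,\tau])<5\rho\}$. We claim that
\begin{equation}\label{big}
|\psi(t_*)|\ge D^{-C}\quad\text{for some $t_*$ with }
\dist(t_*,[0,\tau])\le\rho.
\end{equation}
In the first case of \eqref{stop}, take $t_*=\tau$. In the second case,
$\dot\psi(\tau)=\lambda$, so Cauchy's estimate gives
$\max_{|t-\tau|=\rho}|\psi|\ge\lambda\rho$.

In the third case the trajectory is a smooth Jordan curve. By Lemma
\ref{local}, it meets the ball $\Delta=B(p,\rho)\cap(p+e(p)^\perp)$ only at
$p$, and transversally. Its linking number with the sphere $\partial\Delta$
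is thus nonzero modulo $2$, and every disc spanning it meets
$\partial\Delta$. Since $\nabla f(p)=0$ and $\lambda_2(p)\ge3\lambda$, we have
$f\ge f(p)+\lambda\rho^2$ on $\partial\Delta$. On the other hand,
\eqref{trace} shows that $f$ composed with a harmonic, weakly conformal map
is subharmonic. Applying the maximum principle on Douglas's disc, we find
that $f\ge f(p)+\lambda\rho^2$ somewhere on the curve. Since $\dot f=\psi$,
we get $\max_{[0,\tau]}|\psi|\ge\lambda\rho^2/\tau$. With \eqref{length},
this proves \eqref{big}.

We have $\mathcal G_\Omega(t,t_*)\ge\log2$ for $|t-t_*|\le2\rho$. A Harnack
chain of at most $CN_0$ discs then gives
$\mathcal G_\Omega(t,t_*)\ge e^{-CN_0}$ for $t\in[-2\rho,2\rho]$. By
\eqref{jensen} with $h=1$ and \eqref{big}, $\psi$ has at most
$Ce^{CN_0}\log D$ zeros in this interval. By Lemma \ref{local} (iii), these
account for all critical points in $B(p,\rho)$. The total number of critical
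points is at most $CN_0e^{CN_0}\log D\le\exp(D^C)$.
\end{proof}

\section{A planar example with superexponential growth}\label{splane}

\begin{theorem}\label{plane}
There are absolute constants $\delta,D_0>0$ such that
$M_d(D)\ge\exp(D^{1+\delta})$ for all $d\ge2$ and $D\ge D_0$.
\end{theorem}

Local minimizers of a planar objective remain local minimizers when the plane
is embedded in $\R^d$, so we take $d=2$. We place the minimizers at the
middle of a valley that follows a Koch curve. Below, $\theta>0$ is small and
$L$ is large. The constants $C,c$ do not depend on $\theta$, $L$, or $n$.

\begin{example}
Put $\epsilon_0=\epsilon_3=0$, $\epsilon_1=1$, and $\epsilon_2=-1$. For
$s\ge0$, let $a_0,a_1,\dots$ be the base-four digits of $\lfloor s\rfloor$.
Identifying $\R^2$ with $\C$ in this formula only, define the odd curve
$\gamma_0:\R\to\R^2$ by
\[
\gamma_0(0)=0,\qquad
\gamma_0'(s)=\exp\Bigl(i\theta\sum_k\epsilon_{a_k}\Bigr)\quad(s\ge0).
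\]
Define $\alpha$ by $4^\alpha=2+2\cos\theta$. Then $3/4<\alpha<1$ and
$1-\alpha=O(\theta^2)$. Let
\[
\gamma(t)=\pi^{-1/2}\int_\R\gamma_0(s)e^{-(t-s)^2}ds,\qquad
\Gamma(t,y)=\gamma(t)+yJ\gamma'(t),
\]
where $J$ is the rotation by $\pi/2$. The map $\Gamma:\C^2\to\C^2$ is entire.
Set
\[
\Sigma=\gamma_0([-L,L]),\qquad R=10L^\alpha,\qquad
n=\lfloor e^{\pi L/8}\rfloor,\qquad
\Lambda(x)=\bigl(1+\dist(x,\gamma_0(\R))^2\bigr)^{1/2}.
\]
Choose distinct $t_1,\dots,t_n\in[-1,1]$, and put $x_j=\gamma(t_j)$ and
$e_j=\gamma'(t_j)/\|\gamma'(t_j)\|$. We shall make all the $x_j$ local
minimizers, using observations in $B(0,2R)$.
\end{example}

\begin{fact}\label{flat}
For every $s\in\R$ and $\rho\ge1$ there is a unit vector $e$ such that
\begin{equation}\label{F}
\|\gamma_0(s+\rho\tau)-\gamma_0(s)-\rho^\alpha\tau e\|
\le C\theta\rho^\alpha(1+\tau^2)\qquad(\tau\in\R).
\end{equation}
In particular,
$\frac12|s-s'|^\alpha\le\|\gamma_0(s)-\gamma_0(s')\|\le2|s-s'|^\alpha$
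whenever $|s-s'|\ge1$.
\end{fact}

\begin{proof}
Let $\gamma_k$ interpolate $\gamma_0$ linearly at the points of
$4^k\mathbb Z$. Since $1+e^{i\theta}+e^{-i\theta}+1=4^\alpha$, its edges have
length $4^{k\alpha}$, and their directions are determined by the digits of
rank at least $k$. Consecutive edges thus make an angle of at most $2\theta$.
Also $\|\gamma_{k+1}-\gamma_k\|\le C\theta4^{k\alpha}$, whence
$\|\gamma_k-\gamma_0\|\le C\theta4^{k\alpha}$. Choose $k$ with
$4^k\le\rho<4^{k+1}$, and let $e$ be the direction of $\gamma_k$ at $s$.
Integrating $\gamma_k'$ and using
$\rho\,4^{k(\alpha-1)}=\rho^\alpha(1+O(\theta^2))$ gives \eqref{F}. The last
assertion is the case $\tau=1$.
\end{proof}

Let $\mathcal T=\{z\in\C^2\mid\|\Im z\|<3\}$, a convex domain.

\begin{fact}\label{coord}
The map $\Gamma$ sends $\{|\Im t|<5,\ |y|<3\}$ biholomorphically onto an open
set $V$. The coordinates $t(z),y(z)$ on $V$ have first and second derivatives
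bounded by $C$, and $\|z-\gamma_0(\Re t)\|\le6$ on $V$. Moreover,
$|\Im t|<4$ on $V\cap\mathcal T$, and the subset of $V\cap\mathcal T$ where
$|y|\le2$ is closed in $\mathcal T$.
\end{fact}

\begin{proof}
By \eqref{F} with $\rho=1$ and Cauchy's estimates, uniformly in $s\in\R$,
\begin{equation}\label{frame}
\Gamma(s+\tau,y)=\gamma_0(s)+\tau e+yJe+O(\theta)
\qquad(|\tau|\le100,\ |y|\le4),
\end{equation}
with the same error for first and second derivatives. This gives all the
bounds, and injectivity on each of these polydiscs. If
$\Gamma(t,y)=\Gamma(t',y')$, then
$\|\gamma_0(\Re t)-\gamma_0(\Re t')\|\le12$, so $|\Re t-\Re t'|<70$ by Fact
\ref{flat}. Global injectivity follows. The last assertion holds because
$\Gamma$ is proper on $\{|\Im t|\le4,\ |y|\le2\}$.
\end{proof}

Put $U=\{z\in V\mid|\Re t|<L+2\}$. For large $L$, both $\Sigma$ and $\Re U$
lie in $B(0,R/4)$. Define on $\R^2$
\[
I_p(x)=\int_\R\bigl(1+\|x-\gamma_0(s)\|^2\bigr)^{-p}ds,\qquad
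g=\Bigl(\frac{3I_2}{4I_3}\Bigr)^{3/4}.
\]
For the straight line $\gamma_0(s)=(s,0)$, this formula gives
$g(\xi)=(1+\xi_2^2)^{3/4}$.

\begin{fact}\label{sub}
For small $\theta$, we have $0<g\le2\Lambda^{3/2}$ and
$\Delta g\ge\frac12\Lambda^{-1/2}$. In the frames of \eqref{frame},
$g(\gamma_0(s)+\xi_1e+\xi_2Je)\to(1+\xi_2^2)^{3/4}$ as $\theta\to0$, locally
uniformly in $\xi\in\R^2$ and uniformly in $s$.
\end{fact}

\begin{proof}
Take any sequence $\theta_i\to0$ and any points $p_i\in\R^2$. Let
$\gamma_0(s_i)$ be a point of the $i$th curve nearest to $p_i$, and put
$\Lambda_i=\Lambda(p_i)$. Translate by $-\gamma_0(s_i)$, divide lengths by
$\Lambda_i$, and use the parameter $\tau=(s-s_i)/\Lambda_i^{1/\alpha}$. By
Fact \ref{flat}, after rotations the rescaled curves $\tilde\gamma_i(\tau)$
converge locally uniformly to $(\tau,0)$, and
$\|\tilde\gamma_i(\tau)\|\ge\frac12|\tau|^{3/4}$ for $|\tau|\ge1$. Along a
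subsequence, $1/\Lambda_i\to a$ and the rescaled points $p_i$ converge to
$(0,y)$, where $a^2+y^2=1$.

The rescaled function $\Lambda_i^{-3/2}g$ is given by the same quotient as
$g$, with $I_p$ replaced by
\[
\int_\R\bigl(\Lambda_i^{-2}+\|\xi-\tilde\gamma_i(\tau)\|^2\bigr)^{-p}d\tau.
\]
By dominated convergence, it tends to $(a^2+\xi_2^2)^{3/4}$ in $C^2$ near
$(0,y)$. At that point the limit has value $1$ and Laplacian
$\frac32-\frac34y^2\ge\frac34$. This proves the inequalities. The same
argument without dilation proves the last assertion.
\end{proof}

We use the two probability densities
\[
\kappa(x)=\pi^{-1}e^{-x\cdot x},\qquad k(x)=\pi^{-1}(1+x\cdot x)^{-2}.
\]
Note that $\Delta\phi_0=4\pi k$ and $\phi_0=k*\log\|\cdot\|^2$. The next fact
provides a measure whose objective has an almost flat valley along $\gamma$.

\begin{fact}\label{base}
There is a finite positive measure $\mu_0$ on $B(0,2R)$, with
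$\mu_0\ge c\Lambda^{-1/2}db$ on $B(0,R)$, such that near the points $x_j$
\[
f_{\mu_0}=\mathrm{const}+G(y)+h_0.
\]
Here $G$ is an even entire function, and $h_0$ is holomorphic on $U$ with
$|h_0|\le\varepsilon(\theta)+CR^{-1/2}$, where $\varepsilon(\theta)\to0$ as
$\theta\to0$.
\end{fact}

\begin{proof}
Let $g_1=g*\kappa$. Since $\Lambda\ge1$ is $1$-Lipschitz, we have
$0<g_1\le C\Lambda^{3/2}$ and $\Delta g_1\ge c\Lambda^{-1/2}$. Put
$q(x)=C_2R^{3/2}\log(\|x\|/R)$, where $C_2$ is so large that $q>g_1$ on the
circle $\|x\|=2R$. Define
\[
\tilde g=g_1\ \ (\|x\|\le R),\qquad
\tilde g=\max(g_1,q)\ \ (R<\|x\|<2R),\qquad
\tilde g=q\ \ (\|x\|\ge2R).
\]
This function is subharmonic, and $\mu_0=\Delta\tilde g/(4\pi)$ has the
required support and lower bound. By Liouville's theorem,
$\tilde g=\mu_0*\log\|\cdot\|^2+\mathrm{const}$. Therefore
\[
f_{\mu_0}=\mathrm{const}+g*(\kappa*k)+(\tilde g-g_1)*k.
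\]
The last term is holomorphic on $U$ and is bounded there by
$C\int_{\|x\|>R}\|x\|^{3/2-4}dx\le CR^{-1/2}$.

The function $\kappa*k$ is entire, rotation invariant, and bounded by
$C(1+\|\Re z\|)^{-4}$ for $\|\Im z\|\le7$. The convolution of
$(1+\xi_2^2)^{3/4}$ with $\kappa*k$ is an even entire function $G$ of the
second variable alone. By \eqref{frame}, Fact \ref{sub}, and dominated
convergence, $g*(\kappa*k)-G(y)\to0$ uniformly on $V$ as $\theta\to0$.
\end{proof}

The next two facts show that the remaining error can be corrected at the
points $x_j$. The bound $n\le e^{\pi L/8}$ is used only in the first of them.

\begin{fact}\label{interp}
Let $h$ be holomorphic on $U$ with $|h|\le1$. There is a holomorphic function
$H$ on $\mathcal T$ that has the same derivatives as $h$ up to order two at
every $x_j$ and satisfies
\[
|H(z)|\le Ce^{-\dist(\Re z,\Sigma)/4}\qquad(\|\Im z\|\le2).
\]
\end{fact}

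\begin{proof}
Let $\mathcal B(t)=\prod_j\tanh(\pi(t-t_j)/16)$. In the strip $|\Im t|<4$ we
have $|\mathcal B|<1$. If also $|\Re t|\ge L$, then
$|\mathcal B|\ge\tanh(\pi(L-1)/16)^n\ge c$.

Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and with first
and second derivatives bounded by $C$. We require that $\chi_1=1$ on
$[0,3/2]$ and $\chi_1=0$ on $[2,\infty)$, and that $\chi_2=1$ on $[-L,L]$ and
$\chi_2=0$ outside $[-L-1,L+1]$. On $V\cap\mathcal T$ put
\[
\chi=\chi_1(|y|)\chi_2(\Re t),\qquad
\varphi=\chi_1(|y|)\log\max\{|\mathcal B(t)|,|y|\}.
\]
By Fact \ref{coord}, both functions extend by zero to $\mathcal T$. The
function $\varphi$ is plurisubharmonic where $|y|<3/2$. Where $|y|>1$ it
equals $\chi_1(|y|)\log|y|$, whose second derivatives are bounded by $C$.

For $a\in\R^2$, let $\omega(z)=\exp(-(1+\|\Re z-a\|^2)^{1/2})$. Then
$|\dbar\log\omega|\le1/2$, and $\log\omega$ has second derivatives bounded by
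$C$. Hence there is an absolute constant $C_3$ such that, for
\[
\Phi=8\varphi+C_3\|\Im z\|^2,
\]
both $\Phi-2\|z\|^2$ and $\Phi+\log\omega-2\|z\|^2$ are plurisubharmonic on
$\mathcal T$. Moreover, $\Phi\le C$ on $\mathcal T$, and $\Phi\ge-C$ on the
support of $\dbar\chi$.

By H\"ormander's theorem, $\dbar v=h\,\dbar\chi$ has a solution in
$L^2(e^{-\Phi})$. Let $v$ be the solution of least norm, which does not
depend on $a$, and set $H=\chi h-v$. Then $H$ is holomorphic. Near $x_j$ we
have $\chi=1$, the function $v$ is holomorphic, and
$e^{-\Phi}\ge c\|z-x_j\|^{-8}$. Integrability in $\C^2$ forces $v$ to vanish
to order at least three at $x_j$. This gives the interpolation property.

By minimality, $v$ is orthogonal to the holomorphic functions in
$L^2(e^{-\Phi})$. Since $\omega\le1$, the function $v\omega$ belongs to
$L^2(e^{-\Phi}/\omega)$ and is orthogonal to the holomorphic functions in
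that space. It is therefore the solution of least norm of its own
$\dbar$-equation for the weight $\Phi+\log\omega$. H\"ormander's theorem
gives
\[
\int|v|^2\omega e^{-\Phi}
\le\int|h\,\dbar\chi+v\,\dbar\log\omega|^2\omega e^{-\Phi}
\le2\int|h\,\dbar\chi|^2\omega e^{-\Phi}+\frac12\int|v|^2\omega e^{-\Phi}.
\]
The last integral is finite and can be absorbed. Since $\dist(\Re z,\Sigma)\le C$
on the support of $\chi$, we obtain
\[
\int_{\mathcal T}|H|^2\omega\le C\int_{\operatorname{supp}\chi}\omega
\le Ce^{-\dist(a,\Sigma)/2}.
\]
Take $a=\Re z$ and apply the mean value inequality in the unit ball about $z$.
\end{proof}

\begin{fact}\label{deconv}
For $H$ as in Fact \ref{interp}, there is $\nu:\R^2\to\C$ such that
$H=\int\phi_b\,\nu(b)\,db$ on $\R^2$ and
\[
|\nu|\le C\Lambda^{-1/2}\ \text{ on }\R^2,\qquad
|\nu(b)|\le CL\|b\|^{-4}\ \text{ for }\|b\|>R.
\]
\end{fact}

\begin{proof}
For $a\in\R^2$, put $m(a)=e^{-\dist(a,\Sigma)/4}$ and
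$H_a(z)=H(a+z)\kappa(z)$. Then $|H_a(z)|\le Cm(a)e^{-\|\Re z\|^2/2}$ for
$\|\Im z\|\le2$. Shifting the contour shows that the Fourier transform
$\widehat H_a(\xi)$ and its derivatives up to order four are bounded by
$Cm(a)e^{-2\|\xi\|}$.

We have $\hat k(\xi)=\|\xi\|K_1(\|\xi\|)>0$, where $K_1$ now denotes the
modified Bessel function. Its expansions at zero and infinity show that
$\|\xi\|^2/\hat k(\xi)$ is of class $C^3$, with derivatives up to order four
that are $O(|\log\|\xi\||)$ near zero and $O(e^{3\|\xi\|/2})$ at infinity.
Define $\nu_a$ by
\[
\hat\nu_a(\xi)=-\frac{\|\xi\|^2}{4\pi\hat k(\xi)}\,\widehat H_a(\xi).
\]
The derivatives of $\hat\nu_a$ up to order four have $L^1$ norms at most
$Cm(a)$. Thus $|\nu_a(b)|\le Cm(a)(1+\|b\|)^{-4}$, and $\int\nu_a=0$. The
functions $\phi_0*\nu_a$ and $H_a$ have the same Laplacian and tend to zero
at infinity, so they coincide.

Since $H(x)=\int H_a(x-a)\,da$, the function $\nu(b)=\int\nu_a(b-a)\,da$
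represents $H$, and
\[
|\nu(b)|\le C\int m(a)(1+\|b-a\|)^{-4}da.
\]
This is at most $C(1+\dist(b,\Sigma))^{-2}\le C\Lambda(b)^{-1/2}$. For
$\|b\|>R$, split the integral at $\|a\|=\|b\|/2$. The inner part is at most
$CL\|b\|^{-4}$, because $\Sigma$ has length $2L$ and so $\int m\le CL$. The
outer part is at most $Ce^{-\|b\|/16}$, because $\Sigma\subset B(0,R/4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
Suppose that alternative (b) of Theorem \ref{alt} holds for $S=B(0,2R)$.
Thus $u(b):=\ell(\phi_b)\ge0$ on $S$ for some test functional $\ell$. Put
\[
\|\ell\|=\sup\{|\ell(h)|\mid h\text{ holomorphic on }U,\ |h|\le1\}.
\]
Then $0<\|\ell\|<\infty$.

Since $G$ is even, the gradient of $G(y)$ vanishes along $\gamma$.
Differentiating along $\gamma$ shows that its Hessian at $x_j$ annihilates
$e_j$. Hence $\ell(G(y))=0$, and Fact \ref{base} gives
\begin{equation}\label{small}
\int u\,d\mu_0=\ell(h_0)\le\bigl(\varepsilon(\theta)+CR^{-1/2}\bigr)\|\ell\|.
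\end{equation}

Now let $h$ be holomorphic on $U$ with $|h|\le1$, and take $H$ and $\nu$ from
Facts \ref{interp} and \ref{deconv}. The function
$h_1=\int_{\|b\|>R}\phi_b\,\nu(b)\,db$ is holomorphic on $U$, where
$|h_1|\le CLR^{-2}\log R$. On $B(0,R)$ we have $u\ge0$ and
$|\nu|\,db\le C\,d\mu_0$. Therefore
\[
|\ell(h)|=|\ell(H)|=\Bigl|\int_{B(0,R)}u\,\nu\,db+\ell(h_1)\Bigr|
\le C\int u\,d\mu_0+CLR^{-2}\log R\,\|\ell\|.
\]
Taking the supremum over $h$ and using \eqref{small}, we find
\[
1\le C_4\bigl(\varepsilon(\theta)+R^{-1/2}+LR^{-2}\log R\bigr)
\]
with an absolute constant $C_4$. Fix $\theta$ so small that
$C_4\varepsilon(\theta)\le1/2$. Since $R=10L^\alpha$ and $\alpha>3/4$, the
inequality fails for all large $L$.

Alternative (a) therefore holds, and
$M_2(40L^\alpha)\ge\lfloor e^{\pi L/8}\rfloor$ for all large $L$. The theorem
follows with any $\delta$ such that $0<\delta<1/\alpha-1$.
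\end{proof}

\begin{remark}
The minimizers in Theorems \ref{line} and \ref{plane} lie in a set of bounded
diameter; only the observations spread out. These are worst-case results, and
the proofs give no useful lower bound on the depth of the minima. The
quotient $\log\log M_d(D)/\log D$ tends to $1$ for $d=1$. For $d\ge2$ and
large $D$ it stays in a compact subinterval of $(1,\infty)$ that does not
depend on $d$. We do not know whether it converges.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BCD} I. Bauer, F. Catanese, and A. J. Di Scala, Higher dimensional
lemniscates: the geometry of $r$ particles in $n$-space with logarithmic
potentials, arXiv:1506.01919.
\bibitem{BC} B. Berndtsson and Ph. Charpentier, A Sobolev mapping property of
the Bergman kernel, Math. Z. 235 (2000), 1--10.
\bibitem{DFM} G. David, J. Feneuil, and S. Mayboroda, Dahlberg's theorem in
higher co-dimension, J. Funct. Anal. 276 (2019), 2731--2820.
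\bibitem{Do} J. Douglas, Solution of the problem of Plateau, Trans. Amer.
Math. Soc. 33 (1931), 263--321.
\bibitem{DYPS} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, The capacity
achieving distribution for the amplitude constrained additive Gaussian
channel: an upper bound on the number of mass points, IEEE Trans. Inform.
Theory 66 (2020), 2006--2022.
\bibitem{HNR} D. K. Hoffman, R. S. Nord, and K. Ruedenberg, Gradient
extremals, Theor. Chim. Acta 69 (1986), 265--279.
\bibitem{H} L. H\"ormander, $L^2$ estimates and existence theorems for the
$\dbar$ operator, Acta Math. 113 (1965), 89--152.
\bibitem{KK} N. Kashyap and M. Krishnapur, How many modes can a mixture of
Gaussians with uniformly bounded means have?, arXiv:2005.01580.
\bibitem{LPS} F. Laus, F. Pierre, and G. Steidl, Nonlocal myriad filters for
Cauchy noise removal, arXiv:1710.03015.
\bibitem{PW} Y. Polyanskiy and Y. Wu, Self-regularizing property of
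nonparametric maximum likelihood estimator in mixture models,
arXiv:2008.08244.
\bibitem{Re} J. A. Reeds, Asymptotic number of roots of Cauchy location
likelihood equations, Ann. Statist. 13 (1985), 775--784.
\bibitem{V} M. D. Voisei, Monotone extensions into compact target sets in
dual systems, arXiv preprint, first posted December 2021.
\end{thebibliography}
\end{document}
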